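# Convergence and Square-Root Expansions of Homotopy Trajectories for $P_0$ Complementarity Problems with a Constant Pattern of Principal Minors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuation methods for the complementarity problem with a $P_0$-function $f:R^n\to R^n$ follow the nonnegative solution $z(t)=(x(t),y(t))$ of

$$x_iy_i=ta_i\quad(i=1,\dots,n),\qquad y-f(x)=tb$$

as $t\to0$, where $a>0$. Kojima, Megiddo and Noma proved, under conditions that keep $z(t)$ bounded, that it converges when $f$ is linear. We treat nonlinear $f$. Suppose that the trajectory has a limiting point $z^*=(x^*,y^*)$, and that every principal minor of $Df$ which vanishes at $x^*$ vanishes near $x^*$. For $n\ge2$, we prove that the whole trajectory converges if $f$ is of class $C^{2n-2}$, or of class $C^{n-1}$ when $z^*$ is strictly complementary. Neither order can be lowered. If $f$ is $C^\infty$ or analytic, then so is the trajectory at $t=0$ as a function of $\sqrt t$. The assumption on the minors holds for every linear $f$. Thus the analyticity in $\sqrt t$ proved by Stoer and Wechs for sufficient matrices extends to bounded trajectories for all $P_0$-matrices.

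## 1. Introduction

Let $n\ge 2$, and let $f$ be a continuous mapping from $R^n$ into itself. The complementarity problem $CP[f]$ asks for a point $z=(x,y)\ge0$ with $y=f(x)$ and $x_iy_i=0$ for all $i$. A solution is *strictly complementary* if $x+y>0$. We assume that $f$ is a *$P_0$-function*: any two distinct points $x,x'$ have an index $i$ with

$$x_i\ne x_i'\quad\text{and}\quad(x_i-x_i')(f_i(x)-f_i(x'))\ge0 .$$

Put $F(z)=(x_1y_1,\dots,x_ny_n,\ y-f(x))$, fix $c=(a,b)\in R^n_{++}\times R^n$, and consider the systems

$$F(z)=tc\quad\text{and}\quad z\ge0. \tag{1}$$

Let $T$ be the set of $t>0$ for which (1) is solvable. For $t\in T$ the solution $z(t)$ is unique. A *limiting point* is the limit of a sequence $z(t_k)$ with $t_k\in T$ and $t_k\to0$. Every limiting point solves the $CP[f]$. This paper asks whether the trajectory $z(t)$ converges, and how it approaches its limit.

Kojima, Megiddo and Noma [9] studied (1) under the following condition, which includes the strictly feasible monotone case of Kojima, Mizuno and Noma [10].

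**Condition 1.1.** (Kojima, Megiddo and Noma [9])

(i) $f$ is a $P_0$-function.

(ii) $f(x)>0$ for some $x>0$.

(iii) The set $\{z\ge0:F(z)\in D\}$ is bounded for each compact subset $D$ of $R^n_+\times\{y-f(x):(x,y)>0\}$.

Their main result, Theorem 4.4 of [9], assumes Condition 1.1 and $b\ge0$. It states that $T=(0,\infty)$, that $z(t)$ is continuous and stays bounded as $t\to0$, and that $z(t)$ converges if $f$ is *linear*, i.e., $f(x)=Mx+q$. Existence and boundedness were studied further by Gowda and Tawhid [6] and, for a modified homotopy, by Zhao and Li [20].

The later results on convergence that concern us are of two kinds. First, the algebraic argument of [9] carries over to bounded trajectories defined by polynomial or analytic data. See Sznajder and Gowda [17] and Graña Drummond and Peterzil [7] for related trajectories. Such arguments give an expansion in powers of $t^{1/h}$ for an unspecified integer $h$. For semidefinite programs this integer is studied in [1; 12]. The arguments do not apply to data that are merely smooth. Indeed, Gilbert, Gonzaga and Karas [5] constructed badly oscillating central paths for $C^\infty$ convex programs.

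Second, much more is known for linear problems with a positive semi-definite matrix or, more generally, a sufficient matrix. These form a proper subclass of the $P_0$-matrices (see [3]). Stoer and Wechs [15; 16] proved that the trajectory of a solvable problem in this class is analytic in $\sqrt t$ at $t=0$, and analytic in $t$ if a strictly complementary solution exists. See also Monteiro and Tsuchiya [13] and Illés, Peng, Roos and Terlaky [8]. Wright and Orban [19] obtained related estimates for nonlinear programs under second-order sufficient conditions.

We obtain conclusions of the second kind without linearity or sufficiency, under the following local condition at a point $x^*$.

**Condition 1.2.** The mapping $f$ is continuously differentiable in a neighborhood of $x^*$, and every principal minor of $Df(x)$ that vanishes at $x=x^*$ vanishes throughout this neighborhood.

This condition allows singular Jacobian matrices, nonisolated solutions and the failure of strict complementarity.

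**Lemma 1.3.** *Each of the following mappings, built from $C^1$ data, is a $P_0$-function satisfying Condition 1.2 at every point.*

(i) *$Mx+(\varphi_1(x_1),\dots,\varphi_n(x_n))$, where $M$ is a $P_0$-matrix and each $\varphi_i$ either is constant or has an everywhere positive derivative. This includes all linear $P_0$-functions.*

(ii) *A mapping whose Jacobian matrix is everywhere a $P$-matrix.*

(iii) *$Mx+q+A^T\varphi(Ax)$, where $M$ is positive semi-definite, $A$ is any matrix with $n$ columns, and $D\varphi$ is everywhere positive definite. No symmetry is required.*

(iv) *$(f^1(x^1),\ f^2(x^2)+\psi(x^1))$, where $f^1,f^2$ are $P_0$-functions satisfying Condition 1.2 at every point and $\psi$ is arbitrary.*

Suppose that Condition 1.2 holds at one limiting point $z^*$. Let $\nu=1$ if $z^*$ is strictly complementary, and $\nu=2$ otherwise. Our main result, Theorem 5.1, shows the following.

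- If $f$ is of class $C^{\nu(n-1)}$ near $x^*$, the trajectory exists for all small $t$ and converges to $z^*$. Parts (ii) and (iii) of Condition 1.1 are not needed.
- Each further derivative of $f$ gives one more term of an expansion of $z(t)$ in powers of $t^{1/\nu}$.
- If $f$ is $C^\infty$ or analytic near $x^*$, then $z(t)$ is a $C^\infty$ or analytic function of $t^{1/\nu}$ at $t=0$.

Section 2 collects notation, and Section 3 proves Lemma 1.3. Section 4 contains two lemmas on cycles of matrices, which are used in Section 5 to prove the main theorem. Section 6 treats piecewise linear mappings, for which the trajectory is allowed to be unbounded. Section 7 shows that the orders of differentiability are sharp and that Condition 1.2 cannot be omitted.

## 2. Symbols and Notation

$R^n_+$, $R^n_{++}$ : the nonnegative and the positive orthant.

$e$ : a vector of ones. $I$ : an identity matrix. $X=\operatorname{diag}x$, $Y=\operatorname{diag}y$.

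$x_K$ : the subvector of $x$ indexed by $K$. $\bar K$ : the complement of $K$ in $\{1,\dots,n\}$.

$A_U$ : the principal submatrix of $A$ indexed by $U$, with $\det A_\emptyset=1$.

$P_0$-matrix ($P$-matrix) : a matrix whose principal minors are all nonnegative (positive).

A *cycle* of $A$ : a cyclic sequence $C=(i_1,\dots,i_l)$ of $l\ge1$ distinct indices whose *product* $A_{i_1i_2}A_{i_2i_3}\cdots A_{i_li_1}$ is nonzero.

$w^U=\prod_{i\in U}w_i$. For a cycle $C$, $w^C$ is the same product over the indices of $C$.

For real sequences, $u\preceq v$ means $u=O(|v|)$, and $u\prec v$ means $u/v\to0$. We write $u\asymp v$ if $u\preceq v$ and $v\preceq u$.

We will use the identity

$$\det(I+A)=\sum_U\det A_U. \tag{2}$$

## 3. Proof of Lemma 1.3

A $C^1$ mapping on $R^n$ is a $P_0$-function if and only if its Jacobian matrix is everywhere a $P_0$-matrix (Moré and Rheinboldt [14]). So it suffices to show that each principal minor is either identically zero or everywhere positive.

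In case (i),

$$\det Df(x)_S=\sum_{U\subset S}\det M_{S\setminus U}\prod_{i\in U}\varphi_i'(x_i),$$

and each term is either identically zero or everywhere positive. Case (ii) is immediate.

In case (iii), $Df(x)$ is positive semi-definite, so its principal minors are nonnegative. Let $\hat A$ consist of the columns of $A$ indexed by $S$. If $Df(x)_Su=0$, taking the inner product with $u$ gives $\hat Au=0$, and then $M_Su=0$. Conversely, these two equations imply $Df(x)_Su=0$. Hence the null space of $Df(x)_S$ does not depend on $x$.

In case (iv), the zero set of a principal minor of $Df^1$ or $Df^2$ is both open and closed. Every principal minor of $Df$ is a product of two such minors. ∎

## 4. Principal Minors and Cycles

The first lemma is a combinatorial counterpart of a result of Lin and Sturmfels [11, Corollary 8], according to which matrices with bounded principal minors have bounded cycle products. As in their argument, we reduce to shorter cycles.

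**Lemma 4.1.** *Let $A$ be an $n\times n$ matrix and $w\in R^n_{++}$. If $w^U\le1$ whenever $\det A_U\ne0$, then $w^C\le1$ for every cycle $C$ of $A$.*

*Proof:* Otherwise let $C$ be a shortest cycle with $w^C>1$. Let $U$ be its index set and $l=|U|$. Label $U$ by the residues modulo $l$ so that $C$ passes from $i$ to $i+1$. Since $\det A_U=0$, there is a permutation $\pi$ of $U$, other than $i\mapsto i+1$, with $A_{i\pi(i)}\ne0$ for all $i\in U$. Write

$$\pi(i)=i+1+k_i\quad(0\le k_i<l),\qquad E_i=\{i+1,\dots,i+k_i\}.$$

Let $h\ge1$ be the number of indices with $k_i>0$. For each such index, $(\pi(i),\pi(i)+1,\dots,i)$ is a shorter cycle with index set $U\setminus E_i$. Hence $w^{E_i}\ge w^U$.

Along each orbit of $\pi$, the intervals $E_i\cup\{\pi(i)\}$ lie end to end and wind around $U$ a whole number of times. The points $\pi(i)$ cover $U$ once. Thus every element of $U$ lies in the same number $\lambda$ of the sets $E_i$. From $\lambda l=\sum k_i<hl$ we get $\lambda<h$. But

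$$(w^U)^\lambda=\prod_{i\in U}w^{E_i}\ge(w^U)^h,$$

which contradicts $w^U>1$. ∎

**Lemma 4.2.** *There is a $\delta>0$, depending only on $n$, with the following property. Let $B$ be a closed rectangle in $R^l$, $l\le n$, and let $H:B\to R^l$ be of class $C^1$. If all cycle products of $DH(v)$ have absolute value at most $\delta$ for every $v\in B$, then $v\mapsto v-H(v)$ is one-to-one on $B$.*

*Proof:* By (2), a principal minor of $I-DH(v)$ is $1$ plus a bounded number of terms. Each of these terms is, up to sign, a product of one or more cycle products. So $I-DH(v)$ is a $P$-matrix when $\delta$ is small. By the theorem of Gale and Nikaido [4], a differentiable mapping on a closed rectangle whose Jacobian matrix is everywhere a $P$-matrix is one-to-one. ∎

## 5. The Convergence and the Expansion of the Trajectory

**Theorem 5.1.** *Let $f$ be a continuous $P_0$-function on $R^n$, $n\ge2$, and let $c\in R^n_{++}\times R^n$. Suppose that $z(t)$ has a limiting point $z^*=(x^*,y^*)$ and that Condition 1.2 holds at $x^*$. Let $\nu=1$ if $z^*$ is strictly complementary, and $\nu=2$ otherwise.*

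(i) *If $f$ is of class $C^{\nu(n-1)}$ near $x^*$, then $T$ contains an interval $(0,t^0)$ and $z(t)\to z^*$ as $t\to0$.*

(ii) *If $f$ is of class $C^{\nu(n-1)+m}$ near $x^*$, $m\ge1$, then there are $\gamma^1,\dots,\gamma^m\in R^{2n}$ such that*

$$z(t)=z^*+\sum_{j=1}^m t^{j/\nu}\gamma^j+o(t^{m/\nu}). \tag{3}$$

*Moreover, $x_i(t)/\sqrt t$ and $y_i(t)/\sqrt t$ have finite positive limits whenever $x_i^*=y_i^*=0$. Thus $\|z(t)-z^*\|$ is $O(t)$ if $\nu=1$, and is exactly of order $\sqrt t$ if $\nu=2$.*

(iii) *If $f$ is $C^\infty$ (analytic) near $x^*$, then $\sigma\mapsto z(\sigma^\nu)$, defined for small $\sigma>0$, has a $C^\infty$ (analytic) extension to a neighborhood of $0$.*

Under Condition 1.1 with $b\ge0$, a limiting point exists by [9]. In view of Lemma 1.3, the theorem therefore contains the convergence assertion of [9, Theorem 4.4].

The proof takes four lemmas. The first records facts from [9] that use only the $P_0$ property.

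**Lemma 5.2.**

(i) *For $t\in T$, the solution $z(t)$ is unique and positive. The set $T$ is open, and $z(t)$ is continuous on $T$.*

(ii) *If $t_k\in T$, $t_k\to t>0$ and $\{z(t_k)\}$ is bounded, then $t\in T$.*

(iii) *$Df(x)$ is a $P_0$-matrix wherever $f$ is differentiable.*

*Proof:* Positivity follows from $x_iy_i=ta_i>0$. Suppose that $F(z)=F(z')$ for distinct $z,z'>0$. Then $x\ne x'$. Interchanging the points if necessary, we find an index with $x_i>x_i'$ and $y_i\ge y_i'$, contrary to $x_iy_i=x_i'y_i'$. So $F$ is one-to-one on $R^{2n}_{++}$, and (i) follows from invariance of domain. Part (ii) follows from the continuity of $F$.

For (iii), let $u\ne0$, apply the $P_0$ property to $x+u/k$ and $x$, and let $k\to\infty$. This gives an index with $u_i\ne0$ and $u_i[Df(x)u]_i\ge0$. That property characterizes $P_0$-matrices [3]. ∎

### 5.1 Expansion along a Sequence

Fix $m\ge0$, put $r=\nu(n-1)+m$, and suppose that $f$ is of class $C^r$ near $x^*$.

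Call an index set $S$ *admissible* if $\det Df(x^*)_S\ne0$. The empty set is admissible. Given an admissible $S$, exchange the names of $x_i$ and $y_i$ for $i\in S$. This does not affect strict complementarity. By the implicit function theorem, the equations in (1) take the form

$$x_iy_i=ta_i\quad(i=1,\dots,n),\qquad y=g(x,t) \tag{4}$$

near $(z^*,0)$, with $g$ of class $C^r$. We write $Dg$ for the Jacobian matrix with respect to $x$. It is the principal pivotal transform of $Df$ at the corresponding point. Hence Tucker's formula (see [3]) gives

$$\det Dg_U=\det Df_{U\triangle S}\,/\det Df_S\quad\text{for every }U, \tag{5}$$

where $\triangle$ denotes symmetric difference.

There are finitely many such mappings $g$. Let $\omega(\sigma)$ be $\sigma$ plus the sum of the moduli of continuity of all their partial derivatives of order $r$, taken on small closed balls about the base points. Then $\omega$ is nondecreasing, $\omega(\sigma)\ge\sigma$, and $\omega(\sigma)\to0$ as $\sigma\to0$. Also $\omega(\kappa\sigma)\le(\kappa+1)\omega(\sigma)$ for $\kappa>0$. It will be important that $\omega$ does not depend on the sequence chosen next.

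Take any sequence $t_k\in T$ with $t_k\to0$ and $z(t_k)\to z^*$. For each $k$, choose an admissible $S$ that maximizes $\prod_{i\in S}x_i(t_k)/y_i(t_k)$. Passing to a subsequence, we may suppose that $S$ does not depend on $k$. For the rest of this subsection we use the variables of (4) for this $S$, also for $z^*$.

We suppress the index $k$, so that $t,x,y$ stand for sequences, and put

$$\sigma=t^{1/\nu},\qquad w_i=\frac{x_i}{y_i},\qquad \Lambda=\prod_{i=1}^n\max\{1,w_i\},\qquad \epsilon=\sigma^r\omega(\sigma),\qquad M=Dg(x^*,0).$$

We will pass to further subsequences finitely many times. In particular, whenever a sequence $v$ is compared with a sequence $u$ of nonzero numbers, we may suppose that either $v\prec u$ or $u\preceq v$.

**Lemma 5.3.**

(i) *$M$ is a $P_0$-matrix, and $t\preceq w_i\preceq1/t$ for every $i$.*

(ii) *There is a neighborhood $V$ of $(x^*,0)$, independent of $k$, at every point of which $[Dg]_{ij}\ne0$ whenever $M_{ij}\ne0$, and $w^C\le1$ for every cycle $C$ of $Dg$.*

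(iii) *Along a subsequence, either $\Lambda\preceq t^{-(n-1)}$, or $(x,y)=(x^*,tb)$.*

*Proof:* Part (i) follows from (5), Lemma 5.2 and the equalities $w_i=x_i^2/(ta_i)=ta_i/y_i^2$.

(ii) The first property holds by continuity. Suppose that $\det Dg_U\ne0$ at a point near $(x^*,0)$. By (5) and Condition 1.2, $U\triangle S$ is admissible. The product maximized in the choice of $S$, evaluated at $U\triangle S$ and divided by its value at $S$, equals $w^U$. Hence $w^U\le1$, and Lemma 4.1 applies.

(iii) If some $w_i$ has a bounded subsequence, the first alternative follows from (i). Otherwise $w_i\to\infty$ for all $i$, so that $y^*=0$. By (ii), $Dg$ has no cycle at any point of $V$. Thus $\det M_U=0$ for all nonempty $U$. Since $\det M_S\ne0$ by (5), we have $S=\emptyset$. Consequently $g(x,t)=f(x)+tb$ and $f(x^*)=0$.

We may suppose that $K=\{i:x_i\ne x_i^*\}$ does not depend on $k$. Assume that $K\ne\emptyset$, and let $i\in K$. If $f_i(x)=0$ for infinitely many $k$, then $x_ib_i=a_i$ for these $k$. So $x_i$ is constant along them and equals its limit $x_i^*$, which is impossible.

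We can therefore fix a large $k$ with $f_i(x)\ne0$ for all $i\in K$. On the rectangle with opposite corners $x_K^*$ and $x_K$, define

$$H_i(v)=(x_i-x_i^*)\,f_i(v,x^*_{\bar K})/f_i(x)\qquad(i\in K).$$

The matrices $DH(v)$ have no cycles, yet $v-H(v)$ equals $x_K^*$ at both corners. This contradicts Lemma 4.2. Hence $x=x^*$ and $y=tb$. ∎

The next lemma compares $x$ with an arbitrary approximation $p$. If the error is large, it finds a set of indices on which the linearized equations are accurate, each on its own scale.

**Lemma 5.4.** *Let $p$ be a sequence in $R^n$ tending to $x^*$. Put $\xi=x-p$ and $\eta_i=\xi_i/w_i$, and suppose that $\Lambda\epsilon\prec\|\xi\|$. Then, along a subsequence, there is a nonempty index set $J$ such that for all $i,j\in J$,*

$$\epsilon\prec\eta_i,\qquad M_{ij}\xi_j\preceq\eta_i, \tag{6}$$

$$y_i=g_i(p,t)+\sum_{l\in J}M_{il}\xi_l+o(|\eta_i|). \tag{7}$$

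*Proof:* We may suppose that each $\xi_i$ is always zero or never zero, and that one index $i_0$ maximizes $|\xi_i|$ for all $k$. Let $K$ consist of $i_0$ and all indices that can be reached from it by steps from $i$ to $j$ with $\eta_i\preceq\xi_j$.

Each $i\in K$ is reached through distinct indices $i_0,i_1,\dots,i_l=i$. Hence

$$\epsilon\ \prec\ \frac{\xi_{i_0}}{\Lambda}\ \preceq\ \frac{\xi_{i_0}}{w_{i_0}\cdots w_{i_l}}\ \preceq\ \eta_i .$$

Moreover $\xi_j\prec\eta_i$ whenever $i\in K$ and $j\notin K$.

Let $B$ be the rectangle with opposite corners $p_K$ and $x_K$. For $i\in K$ and $v\in B$, put

$$h_i(v)=g_i((v,x_{\bar K}),t)-\sum_{j\in K}M_{ij}v_j,\qquad \rho_i=h_i(x_K)-h_i(p_K).$$

Then $Dh\to0$ uniformly on $B$ as $k\to\infty$. Since $g$ is locally Lipschitz continuous,

$$y_i=g_i(p,t)+\sum_{j\in K}M_{ij}\xi_j+\rho_i+o(|\eta_i|)\qquad(i\in K). \tag{8}$$

For $i,j\in K$, draw an arrow $i\to j$ if $M_{ij}\ne0$ and $\eta_i\preceq\xi_j$. Let $L=\{i\in K:\eta_i\preceq\rho_i\}$. We claim that some index of $K\setminus L$ has no path of arrows to $L$.

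Suppose not. For each $i\in K\setminus L$, let $i\to j(i)$ be the first arrow of a shortest path to $L$. Define

$$H_i(v)=\begin{cases}(\xi_i/\rho_i)\,h_i(v)&(i\in L),\\ (\xi_i/\xi_{j(i)})\,v_{j(i)}&(i\in K\setminus L).\end{cases}$$

Then $H(x_K)-H(p_K)=x_K-p_K\ne0$. The matrices $DH(v)$ have the following properties for large $k$.

- Uniformly on $B$, the entries in row $i$ are $O(w_i)$, and they are $o(w_i)$ if $i\in L$.
- Wherever $DH(v)$ has a nonzero entry, so does $Dg((v,x_{\bar K}),t)$. If $M_{ij}\ne0$, this is Lemma 5.3(ii). If $M_{ij}=0$, the entry of $DH(v)$ is a multiple of that of $Dg$. Hence $w^C\le1$ for every cycle $C$ of $DH(v)$.
- Every cycle of $DH(v)$ meets $L$, because the step from $i$ to $j(i)$ reduces the distance to $L$.

So all cycle products of $DH(v)$ tend to zero uniformly on $B$. This contradicts Lemma 4.2 and proves the claim.

The indices of $K\setminus L$ with no path to $L$ thus form a nonempty set which no arrow leaves. Let $J$ be a minimal nonempty subset of it which no arrow leaves. For $i\in J$ we have $\rho_i\prec\eta_i$. We also have $M_{ij}\xi_j\prec\eta_i$ for $j\in K$ unless $i\to j$. Hence (8) gives (7).

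It remains to prove $\xi_j\preceq\eta_i$ for each arrow $i\to j$ in $J$. By minimality, every index of $J$ can be reached from every other. So this arrow lies on a cycle $C$ of arrows, which is a cycle of $M$. The product of the ratios $|\xi_{j'}/\eta_{i'}|$ over the arrows $i'\to j'$ of $C$ is $w^C\le1$. Each ratio is bounded away from zero, so each is bounded above. ∎

**Lemma 5.5.** *There is a polynomial mapping $P:R\to R^{2n}$ such that, along a subsequence,*

$$(x,y)=P(\sigma)+O(\sigma^m\omega(\sigma)).$$

*Proof:* By Lemma 5.3(iii), we may suppose that $\Lambda\preceq t^{-(n-1)}$. Then $\Lambda\epsilon\preceq\sigma^m\omega(\sigma)$.

For an integer $d$, say that a sequence $u$ has *level* $d$ if $\sigma^{d+1}\prec u\prec\sigma^d$. A sequence has at most one level, and it has none if it is of the exact order of an integer power of $\sigma$.

*Step 1: expanding each coordinate as far as possible.* Start with the constant polynomial $p_i=x_i^*$ and $d=0$. Suppose that $\deg p_i\le d$ and $x_i-p_i(\sigma)\prec\sigma^d$. If $d=r+3$, stop. Otherwise, if $(x_i-p_i(\sigma))/\sigma^{d+1}$ has a subsequence with a finite limit $\alpha$, pass to it, add $\alpha\sigma^{d+1}$ to $p_i$, and repeat with $d+1$ in place of $d$. If there is no such subsequence, stop.

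Do this for each $i$ in turn, and put $\xi=x-p(\sigma)$. For each $i$, either $\xi_i\prec\sigma^{r+3}$, or $\xi_i$ has a level $d_i\ge\deg p_i$. By Taylor's formula there is a polynomial mapping $Q$ with

$$g(p(\sigma),\sigma^\nu)=Q(\sigma)+O(\epsilon). \tag{9}$$

If $\|\xi\|\preceq\Lambda\epsilon$ along a subsequence, the lemma holds with $P=(p,Q)$, because $g$ is locally Lipschitz continuous and $\Lambda\ge1$. So assume that $\Lambda\epsilon\prec\|\xi\|$, and take $J$ from Lemma 5.4. We will derive a contradiction.

*Step 2: the levels on $J$.* Let $i\in J$. By (6) and Lemma 5.3(i), $\sigma^{r+3}\preceq t\epsilon\prec w_i\eta_i=\xi_i$. Hence $\xi_i$ has a level $d_i$. There are two cases.

(A) The polynomial $p_i$ is not zero. Then $p_i(\sigma)\asymp\sigma^{l}$ for an integer $l\le d_i$, so $x_i/p_i(\sigma)\to1$. It follows that $\eta_i=ta_i\xi_i/x_i^2$ has level $d_i+\nu-2l$, and that

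$$y_i-\frac{ta_i}{p_i(\sigma)}=-\frac{x_i}{p_i(\sigma)}\,\eta_i=-\eta_i+o(|\eta_i|).$$

Put $\theta_i=-1$ in this case.

(B) The polynomial $p_i$ is zero. Then $\xi_i=x_i$, and $\eta_i=y_i=ta_i/\xi_i$ has level $\nu-1-d_i$. Put $\theta_i=1$ in this case.

In both cases $y_i$ is a rational function of $\sigma$ plus $\theta_i\eta_i+o(|\eta_i|)$. By (7), (9) and $\epsilon\prec\eta_i$, there is a rational function $\mu_i$ with

$$\mu_i(\sigma)=\sum_{j\in J}M_{ij}\xi_j-\theta_i\eta_i+o(|\eta_i|). \tag{10}$$

The right-hand side is $O(|\eta_i|)$ by (6). The left-hand side is zero or of the exact order of an integer power of $\sigma$. Since $\eta_i$ has a level, this forces $\mu_i(\sigma)\prec\eta_i$.

*Step 3: a negative eigenvalue.* By (6), we may suppose that the limits

$$\Gamma_{ij}=\lim M_{ij}\xi_j/\eta_i\qquad(i,j\in J)$$

exist. Dividing (10) by $\eta_i$ gives $\Gamma e=\theta$. For $U\subset J$ we have $\det\Gamma_U=\lim w^U\det M_U\ge0$. By (2), $I+\Gamma$ is nonsingular.

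Let $\nu=1$. By strict complementarity, $x_i\asymp1$ or $x_i\asymp\sigma$ for each $i$, so case (B) does not occur. Then $\Gamma e=-e$, a contradiction.

Let $\nu=2$, and put $u_j=(-1)^{d_j}$ for $j\in J$. Write $d_i'$ for the level of $\eta_i$. If $\Gamma_{ij}\ne0$, then $\xi_j\asymp\eta_i$, so $d_j=d_i'$. Therefore

$$[\Gamma u]_i=(-1)^{d_i'}[\Gamma e]_i=(-1)^{d_i'}\theta_i .$$

In case (A), $d_i'-d_i$ is even and $\theta_i=-1$. In case (B), $d_i'-d_i$ is odd and $\theta_i=1$. Hence $\Gamma u=-u$, again a contradiction. ∎

### 5.2 Proof of Theorem 5.1

We return to the original variables. The polynomial in Lemma 5.5 may depend on the subsequence. We remove this dependence by using the continuity of the trajectory.

(i) By Lemma 5.5 with $m=0$, every sequence $t_k\to0$ in $T$ with $z(t_k)\to z^*$ has a subsequence along which

$$\|z(t_k)-z^*\|=O(\omega(t_k^{1/\nu})). \tag{11}$$

Fix one sequence $t_k\to0$ with $z(t_k)\to z^*$, and put

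$$\delta_k=\|z(t_k)-z^*\|+\omega(t_k^{1/\nu})^{1/2}.$$

Then $\delta_k\to0$. Let $t_k'$ be the infimum of the $t\in(0,t_k]$ such that $[t,t_k]\subset T$ and $\|z(\cdot)-z^*\|<\delta_k$ on $[t,t_k]$.

If $t_k'>0$, Lemma 5.2 gives $t_k'\in T$ and $\|z(t_k')-z^*\|=\delta_k$. Suppose that this happens for infinitely many $k$. Applying (11) to these $t_k'\le t_k$, we obtain

$$\delta_k=O(\omega(t_k^{1/\nu}))=O(\delta_k^2)$$

along a subsequence, which is impossible. So $t_k'=0$ for all large $k$, and (i) follows.

(ii) We use induction on $j=1,\dots,m$, starting from (i). Suppose that $z(\sigma^\nu)=P_{j-1}(\sigma)+o(\sigma^{j-1})$ as $\sigma\to0$, where $P_{j-1}$ is a polynomial mapping of degree at most $j-1$. The function

$$u(\sigma)=\sigma^{-j}\bigl(z(\sigma^\nu)-P_{j-1}(\sigma)\bigr)$$

is continuous for small $\sigma>0$.

Given any sequence $\sigma_k\to0$, the polynomial $P$ of Lemma 5.5 must agree with $P_{j-1}$ up to degree $j-1$. Hence $u(\sigma_k)=\gamma+O(\omega(\sigma_k))$ along a subsequence, where $\gamma$ is the coefficient of $\sigma^j$ in $P$. In particular, $u$ has a limiting point $\gamma^j$. Moreover, every sequence $\sigma_k\to0$ with $u(\sigma_k)\to\gamma^j$ has a subsequence on which $u(\sigma_k)-\gamma^j=O(\omega(\sigma_k))$. This is the analogue of (11), and the argument of (i) gives $u(\sigma)\to\gamma^j$. This proves (3).

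If $x_i^*=y_i^*=0$, then $\nu=2$. By (3), $x_i(t)/\sqrt t$ and $y_i(t)/\sqrt t$ have finite nonnegative limits. Their product is $a_i$, so both are positive.

(iii) We use a rescaling familiar from Tougeron's implicit function theorem [18]. Here "smooth" means $C^\infty$ or analytic, according to the hypothesis.

Let $h=2n+1$. By (ii), $z(\sigma^\nu)=P(\sigma)+O(\sigma^{2h})$ for a polynomial mapping $P$. By (2) and Lemma 5.2(iii), there is a $\kappa>0$ such that

$$\det DF(z)=\det(Y+X\,Df(x))\ge y_1\cdots y_n\ge\kappa\sigma^{2n}$$

at $z=z(\sigma^\nu)$ for all small $\sigma>0$. The last inequality uses $y_i=ta_i/x_i$.

Put $A(\sigma)=DF(P(\sigma))$. Its determinant differs from the one above by $O(\sigma^{2h})$, so it vanishes at $0$ to order at most $2n$. Thus $\sigma^{2n}A(\sigma)^{-1}$ extends to a smooth matrix function $G(\sigma)$ near $0$.

The smooth function $F(P(\sigma))-\sigma^\nu c$ is $O(\sigma^{2h})$, and so is divisible by $\sigma^{2h}$. Taylor's formula therefore gives

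$$F(P(\sigma)+\sigma^hu)-\sigma^\nu c=\sigma^hA(\sigma)u+\sigma^{2h}E(u,\sigma)$$

with $E$ smooth near $(0,0)$. For small $\sigma\ne0$, this expression vanishes exactly when

$$u+\sigma G(\sigma)E(u,\sigma)=0 .$$

By the implicit function theorem, the solutions of this equation near $(0,0)$ form the graph of a smooth function $u(\sigma)$. The vector $\sigma^{-h}(z(\sigma^\nu)-P(\sigma))$ solves the equation and tends to $0$. Hence $z(\sigma^\nu)=P(\sigma)+\sigma^hu(\sigma)$ for small $\sigma>0$. ∎

## 6. Linear and Piecewise Linear Mappings

We call $f$ *piecewise linear* if $R^n$ is a union of finitely many polyhedra with nonempty interiors, on each of which $f$ has the form $Mx+q$. For such mappings there is a short algebraic argument that does not need a limiting point.

**Theorem 6.1.** *Let $f$ be a piecewise linear $P_0$-function, let $c\in R^n_{++}\times R^n$, and suppose that $T$ contains arbitrarily small numbers. Then $T$ contains an interval $(0,t^0)$ on which $z(t)$ is a convergent Laurent series in $\sqrt t$ with finitely many negative powers. Hence either $\|z(t)\|\to\infty$ as $t\to0$, or $z(t)$ is a convergent power series in $\sqrt t$.*

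*Proof:* First let $f(x)=Mx+q$. The set $T$ and the mapping $z(t)$ are semialgebraic (see [2]). So $T$ contains an interval $(0,t^0)$. By Puiseux's theorem, there is a positive integer $h$ such that, with $t=\tau^{2h}$, the coordinates $x_i,y_i$ extend to functions of $\tau$ that are meromorphic at $0$. Let $\alpha_i\tau^{d_i}$ be the leading term of $x_i$. Then $\alpha_i>0$.

Let $\zeta$ be a primitive $h$'th root of unity, and let $\tilde x,\tilde y$ be obtained by replacing $\tau$ with $\zeta\tau$. This leaves $t$ unchanged, so $\tilde X\tilde y=Xy$ and $\tilde y-y=M(\tilde x-x)$. Hence

$$(I+Y^{-1}\tilde XM)(\tilde x-x)=0 .$$

By (2) and $1/y_i=x_i/(a_i\tau^{2h})$, the determinant of this matrix is

$$\sum_U\det M_U\prod_{i\in U}\frac{\tilde x_ix_i}{a_i\tau^{2h}} .$$

Put $d(U)=\sum_{i\in U}(d_i-h)$. If $\det M_U\ne0$, the leading term of the corresponding summand is a positive multiple of $\zeta^{d(U)}\tau^{2d(U)}$. All summands of lowest order therefore have leading coefficients with the same argument, and they cannot cancel. The summand for $U=\emptyset$ is $1$, so there is at least one nonzero summand.

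Thus the determinant is not identically zero, and $(\tilde x,\tilde y)=(x,y)$. This means that only powers of $\tau^h=\sqrt t$ occur in the expansion.

In the general case, one of the polyhedra contains $x(t_k)$ for a sequence $t_k\to0$. On it $f(x)=Mx+q$, where $M$ is a $P_0$-matrix by Lemma 5.2(iii). The first part applies to the trajectory $\hat z(t)$ of this linear mapping, and $\hat z(t_k)=z(t_k)$. The slack at $\hat x(t)$ of each inequality defining the polyhedron is meromorphic in $\sqrt t$ and nonnegative at every $t_k$. So it is nonnegative for all small $t>0$. For these $t$, $\hat z(t)$ solves (1). ∎

## 7. Sharpness of the Assumptions

We first show that Theorem 5.1 fails if continuity of the $r$'th derivatives is weakened to local Lipschitz continuity of the $(r-1)$'th derivatives. The case $r=1$ needs no example, since Condition 1.2 already requires $f$ to be $C^1$.

**Theorem 7.1.** *Let $n\ge2$, $\nu\in\{1,2\}$, $m\ge0$ and $r=\nu(n-1)+m\ge2$. Let $c=(e,0)$. There is a mapping $f$ of class $C^{r-1}$, with locally Lipschitz continuous derivatives of order $r-1$, such that:*

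(i) *Condition 1.1 holds, and Condition 1.2 holds at every limiting point.*

(ii) *Every limiting point is strictly complementary if $\nu=1$, and none is if $\nu=2$.*

(iii) *The trajectory does not converge if $m=0$, and has no expansion (3) if $m\ge1$.*

*Proof:* Let $\varphi$ be a nondecreasing $C^\infty$ function that vanishes on $(-\infty,2]$ and tends to $\infty$ at $\infty$. Let $h$ be a $C^\infty$ function on $R$ with $h(v)=1/v-1$ for $v\ge1/2$. Let $\psi(v)=\frac14v^r\sin\log|v|$ and $\psi(0)=0$. Define

$$\begin{aligned}
f_1(x)&=x_1^{\nu-1}+\varphi(x_1),\\
f_2(x)&=x_1^\nu+\psi(x_1)+\varphi(x_2),\\
f_i(x)&=x_1^\nu+h(x_{i-1})+\varphi(x_i)\qquad(3\le i\le n).
\end{aligned}$$

Since $\psi^{(j)}(v)=O(|v|^{r-j})$ for $v\neq0$, the mapping $f$ has the stated smoothness. For $t=\sigma^\nu$ with $0<\sigma\le1$, substitution shows that (1) is solved by $y=f(x)$ and

$$x_1=\sigma,\qquad \frac1{x_i}=1+\sigma^{-\nu(i-1)}\psi(\sigma)\quad(2\le i\le n). \tag{12}$$

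Here $4/5\le x_i\le4/3$ for $i\ge2$.

We check Condition 1.1. Each $f_i$ depends only on $x_1,\dots,x_i$ and is nondecreasing in $x_i$. Taking the first index at which two points differ shows that $f$ is a $P_0$-function. The points (12) satisfy $x>0$ and $f(x)>0$. If $z\ge0$ and $\|F(z)\|\le\kappa$, then $f_i(x)\le2\kappa$ whenever $x_i\ge1$. This bounds $x_1,\dots,x_n$ in turn, and then $y$.

On the open set $\{x:x<2e\}$, the matrix $Df(x)$ is triangular with diagonal $(\nu-1,0,\dots,0)$. So Condition 1.2 holds at every limiting point. Part (ii) follows from $x_1=\sigma$, $y_1=\sigma^{\nu-1}$ and $x_i\ge4/5$ for $i\ge2$. Finally, (12) gives

$$1/x_n=1+\tfrac14\sigma^m\sin\log\sigma,$$

which proves (iii). ∎

**Remark 7.2.** Condition 1.2 cannot be omitted, however smooth $f$ is (compare [5]). Let $n=2$ and $c=(e,0)$. Let $\chi(v)=\exp(-1/v)$ for $v>0$ and $\chi(v)=0$ for $v\le0$. With $\varphi$ as above, put

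$$f_1=\chi(x_1)+\varphi(x_1),\qquad f_2=x_1\chi(x_1)\bigl(1+\tfrac14\sin(1/x_1)\bigr)+\varphi(x_2).$$

This $C^\infty$ mapping satisfies Condition 1.1 by the argument just given. On its trajectory, $t=x_1\chi(x_1)$ and $1/x_2=1+\frac14\sin(1/x_1)$ for small $t$, so there is no limit. Even for polynomial mappings the exponent $1/2$ can fail: $f=(x_1^3,x_2)$ gives $x_1(t)=t^{1/4}$.

**Remark 7.3.** The $P_0$ property is needed for the expansion in $\sqrt t$, even in the linear case. For $f=(2x_2-x_1,\ x_2)$, $a=e$ and $b=(2,0)$, the system (1) has the solutions

$$x_2=\sqrt t,\qquad x_1=\sqrt t+t\pm t^{3/4}\sqrt{2+\sqrt t}.$$

**Remark 7.4.** In Theorem 5.1, $\nu$ is determined by the limiting point. For sufficient matrices it is determined by the existence of a strictly complementary solution [15], but this is false for $P_0$-matrices. Take $f=(0,\ x_1+x_2-1)$, $a=e$ and $b=(1,0)$. Then $x(t)=(1,\sqrt t)$, although $x=(2,0)$, $y=(0,1)$ is a strictly complementary solution.

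## 8. Concluding Remarks

Under Condition 1.2 at a limiting point, a sufficiently smooth $P_0$ problem has a convergent trajectory whose expansion involves only powers of $\sqrt t$. Because these exponents are known in advance, one extrapolation rule serves all such problems. In the setting of Theorem 5.1(iii), the polynomial of degree $l$ in $\sqrt t$ that interpolates the trajectory at $t,t/4,\dots,t/4^l$ has value $z^*+O(t^{(l+1)/2})$ at zero. For example, $2z(t/4)-z(t)=z^*+O(t)$.

The results concern the exact trajectory for a fixed vector $c$. We have not estimated the constants in the expansions, and we make no claim about the convergence of iterates that only stay in a neighborhood of the trajectory. Condition 1.2 is sufficient but not necessary for convergence, as the polynomial example in Remark 7.2 shows.
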